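\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssA}{Assumption (A)}
\newtheorem*{AssB}{Assumption (B)}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\Pc{\mathcal P}\def\Wc{\mathcal W}\def\Sc{\mathcal S}\def\Hc{\mathcal H}
\def\Fc{\mathcal F}\def\Jc{\mathcal J}\def\Mc{\mathcal M}\def\Oc{\mathcal O}
\def\Yb{\mathbb Y}\def\Ub{\mathbb U}\def\Vb{\mathbb V}
\def\D{\mathbf D}\def\bb{\mathsf b}\def\cc{\mathsf c}\def\mm{\mathsf m}
\def\eps{\varepsilon}\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\Gap}{Gap}\DeclareMathOperator{\Opt}{Opt}
\allowdisplaybreaks

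\begin{document}

\title{Master Bellman equation in the Wasserstein space:\\ Regularity of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularity of the value function of mean field control problems whose volatility is controlled and depends on the law of the state. The diffusion is uniformly elliptic and there is no common noise. No convexity or monotonicity in the measure is assumed. For a compact action set and bounded coefficients, H\"older in time and Lipschitz in the state and in the $1$-Wasserstein distance, we prove an Evans--Krylov estimate: before the terminal time, the value function is locally Lipschitz in time and in a norm dual to $C^{2+\alpha}$. It follows that the Master Bellman equation holds pointwise almost everywhere, with respect to a large class of random measures. When the Hamiltonian and the terminal reward are also smooth, we prove that the value function is $C^\infty$ outside a closed negligible set. From every initial law outside this set with enough moments, the value of the cooperative $n$-player game converges at the optimal rate $1/n$, and its optimal empirical flows converge at the rate $n^{-1/2}$ in a dual H\"older norm.
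\end{abstract}

\section{Introduction}

This paper is about the regularity of solutions to the Master Bellman equation
\begin{equation}\label{HJB}
\partial_tv+\int_{\R^d}\sup_{a\in A}\Big\{f+b\cdot\partial_\mu v+\tfrac12\mathrm{tr}\big[\sigma\sigma^\top\partial_x\partial_\mu v\big]\Big\}\mu(dx)=0,\qquad v(T,\mu)=\int_{\R^d}g\,d\mu,
\end{equation}
where $b,\sigma,f$ depend on $(t,x,\mu,a)$. This is the dynamic programming equation of mean field (or McKean--Vlasov) control. We are interested in the fully nonlinear case, in which the control enters the volatility.

A viscosity theory for \eqref{HJB} was initiated, for $\sigma$ independent of $\mu$, by Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}. They compare sub- and supersolutions with the value function, which they approximate by cooperative $n$-player games. For later comparison results see, among others, \cite{CTQ,BCEQTZ,DJS,BEHZ}. In this theory the value function is known to be Lipschitz for a Wasserstein distance and $1/2$-H\"older in time. These bounds give no meaning to $\partial_tv$ or $\partial_x\partial_\mu v$, and the regularity of the solution is left in \cite{CGKPR} as a subject for further research. In finite dimension the answer is the theorem of Evans and Krylov \cite{Ev82,Kr82}: uniformly parabolic Bellman equations have classical solutions. That statement is false in the Wasserstein space. The flow of laws is deterministic, so $v$ develops corners where two optimal flows compete, however strong the individual noise is.

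Without convexity in the measure, the regularity results that we know concern uncontrolled volatility, for which the equation is semilinear. Lipschitz estimates in negative Sobolev or H\"older norms are proved in \cite{DDJ,DJS}, and almost everywhere solutions are studied in \cite{CD22}. Building on \cite{BC18}, Cardaliaguet and Souganidis \cite{CS23} showed that, for a constant volatility and a strictly convex Hamiltonian, $v$ is a classical solution on an open dense set. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS} proved that on this set the $n$-player values converge at the rate $1/n$. Rates that are uniform in the initial law are necessarily slower, see \cite{DDJ,Mu26}.

In the present paper the volatility depends on the control and on the law, and is uniformly elliptic. We prove four results. The first two require bounded coefficients, H\"older in time and Lipschitz in the state and in $\Wc_1$, and allow any compact action set.
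\begin{itemize}
\item An Evans--Krylov estimate (Theorem \ref{T:EK}). For $t<T$, the value function is locally Lipschitz in time and in a norm dual to $C^{2+\alpha}$. It thus gains $1+\alpha$ derivatives in $x$ over the data.
\item At almost every point, in the sense of Definition \ref{D:Null}, $v$ has a second-order expansion with $\partial_x\partial_\mu v\in C^\alpha$, and \eqref{HJB} holds pointwise (Theorem \ref{T:AE}).
\end{itemize}
The other two require in addition that the Hamiltonian and the terminal reward be smooth. Strict convexity is not needed.
\begin{itemize}
\item The value function is $C^\infty$, and the optimal flow is unique, outside a closed set which is negligible at each time (Theorem \ref{T:Partial}). At a law with full support, an upper bound on the second differences of $v$ along lines already forces smoothness in a whole Wasserstein neighbourhood.
\item Outside that set, and under a moment condition, the values of the cooperative $n$-player games converge at the rate $1/n$ and their optimal empirical flows at the rate $n^{-1/2}$ (Theorem \ref{T:Rate}).
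\end{itemize}
To our knowledge, the negligibility of the closed singular set is new even for constant volatility. It is the analogue of a theorem of Fleming \cite{Fl69} on first-order equations in finite dimension. Without smoothness of the Hamiltonian, the corners of $v$ can be dense in an open set (Remark \ref{R:Sharp}).

The first obstacle is the adjoint equation along an optimal flow. Its second-order coefficients are only measurable, while the dependence of $\sigma$ on the law requires a bound on the Hessian of its solution. We therefore do not linearize. Instead we solve an auxiliary mean field game, in which the players are paid a Kantorovich potential for following the given flow. Its backward equation is a Bellman equation on $\R^d$, to which the finite-dimensional theory applies. This one construction gives both the Evans--Krylov estimate and the system of characteristics.

For partial regularity we follow \cite{BC18,CS23} in combining the implicit function theorem with the backward uniqueness method of Lions and Malgrange \cite{LM60}. Those papers find regular points along optimal trajectories. We detect them by second differences, in the spirit of the use of Savin's theorem \cite{Sa07} in \cite{ASS}, and this is what yields negligibility. Finally, the rate $1/n$ comes from a deterministic stability inequality for approximate solutions of the Fokker--Planck equation, applied to each realization of the empirical flow. This step borrows from second-order sensitivity analysis \cite{BS00} and from pathwise duality \cite{Ro07}. We do not use the uniqueness of viscosity solutions.

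The paper is organized as follows. Section \ref{S:Setting} contains the control problem and the assumptions. In Section \ref{S:EK} we prove the Evans--Krylov estimate and the pointwise validity of the equation. Section \ref{S:Char} is devoted to characteristics, and Section \ref{S:Partial} to partial regularity. The $n$-player game is treated in Section \ref{S:Rate}. Appendix \ref{S:App} collects two finite-dimensional estimates.

\section{Mean field optimal control problem}\label{S:Setting}

\paragraph{Notation.} We write $\Pc_2=\Pc_2(\R^d)$, endowed with $\Wc_2$, and $\la\phi,\mu\ra=\int\phi\,d\mu$. The H\"older space of bounded functions on $\R^d$ of order $r$ is $C^r$, with norm $\|\cdot\|_r$. Thus $\|\cdot\|_0$ is the supremum norm. We set $\D\phi=(D\phi,D^2\phi)$, with values in $\R^d\times\mathbb S^d$, and $w_s=w(s,\cdot)$.

For an integer $k\ge2$, let $E_k$ be the closure of the finite signed measures in the dual of $C^{k+1/2}$. A bounded linear form $\Lambda$ on $E_k$ is identified with the function $x\mapsto\Lambda(\delta_x)$. This function belongs to $C^{k+1/2}$, by the Hahn--Banach theorem and the compactness of the unit ball of $C^{k+1/2}$ for pointwise convergence.

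\paragraph{Assumptions and state equation.} The state equation and the reward are
\[
dX_s=b(s,X_s,\P_{X_s},a_s)\,ds+\sigma(s,X_s,\P_{X_s},a_s)\,dB_s,\qquad
\E\Big[\int_t^Tf(s,X_s,\P_{X_s},a_s)\,ds+g(X_T,\P_{X_T})\Big],
\]
where the control takes values in a compact subset $A$ of a Euclidean space.

\begin{AssA}
There are $K\ge1$ and $\beta\in(0,1]$ such that:
\begin{enumerate}[\upshape(i)]
\item $b,\sigma,f,g$ are continuous and bounded by $K$;
\item for fixed $a$, the values of each of them at $(t,x,\mu)$ and $(s,y,\nu)$ differ by at most $K(|t-s|^\beta+|x-y|+\Wc_1(\mu,\nu))$;
\item $\sigma\sigma^\top\ge K^{-1}I_d$.
\end{enumerate}
\end{AssA}

Let $\bb=(b,\frac12\sigma\sigma^\top)$. For $\zeta\in\R^d\times\mathbb S^d$ we set
\begin{gather*}
h(t,x,\mu,a,\zeta)=f(t,x,\mu,a)+\bb(t,x,\mu,a)\cdot\zeta,\qquad H(t,x,\mu,\zeta)=\max_{a\in A}h(t,x,\mu,a,\zeta),\\
\Hc(t,\mu,\phi)=\la H(t,\cdot,\mu,\D\phi),\mu\ra,\qquad G(\mu)=\la g(\cdot,\mu),\mu\ra.
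\end{gather*}
We often omit the arguments $(t,x)$. Enlarging $K$, we may assume that
\begin{equation}\label{LipH}
|H(\mu,\zeta)-H(\nu,\zeta)|\le K(1+|\zeta|)\Wc_1(\mu,\nu),\qquad|G(\mu)-G(\nu)|\le K\Wc_1(\mu,\nu).
\end{equation}

\begin{AssB}
The functions $H$ and $g$ have extensions to $t\in\R$ and to signed measures $m$ with the following property. For every $k$, they extend further to $C^\infty$ functions of $(t,x,m,\zeta)$ with $m\in E_k$, and each derivative is bounded when $(t,m,\zeta)$ stays bounded.
\end{AssB}

\begin{Remark}
Assumption {\upshape(A)} is in force throughout, while {\upshape(B)} is used only in Sections \ref{S:Char}--\ref{S:Rate}. Both hold, for instance, for an entropy-penalized choice among finitely many uniformly elliptic regimes. There $A$ is a simplex, $\bb=\sum_ia_i\bb_i$, $f=\sum_ia_i(f_i-\log a_i)$ and $H=\log\sum_i\exp(f_i+\bb_i\cdot\zeta)$. It suffices that $\bb_i,f_i,g$ be $C_b^\infty$ functions of $(t,x,\int\kappa(x,y)\mu(dy))$, with $\kappa\in C_b^\infty$ vector-valued. On the use of $\Wc_1$ in place of $\Wc_2$, see \cite[Remark 2.5]{CTQ} and Remark \ref{R:Sharp}.
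\end{Remark}

\paragraph{Plans and value function.} A \emph{plan} on $[t,T]$ is a measure $\pi=ds\,m_s(dx)\,q_{s,x}(da)$, where $q$ is a probability kernel and the \emph{flow} $m\colon[t,T]\to\Pc_2$ is $\Wc_1$-continuous. It is \emph{admissible from} $(t,\mu)$ if
\begin{equation}\label{FP}
\la\phi,m_s\ra=\la\phi,\mu\ra+\int_{\{r\le s\}}\bb(r,x,m_r,a)\cdot\D\phi(x)\,d\pi,\qquad\phi\in C^2,\ s\in[t,T].
\end{equation}
Its reward is $J(\pi)=\int f(s,x,m_s,a)\,d\pi+G(m_T)$. The value function $v(t,\mu)$ is the supremum of $J$ over the plans admissible from $(t,\mu)$.

By the superposition principle \cite[Theorem 2.6]{Fi08}, a solution of a Fokker--Planck equation with bounded coefficients is the flow of laws of an It\^o process with those coefficients. Hence the solutions of \eqref{FP}, also with another flow frozen in $\bb$, belong to
\[
\Mc(t,\mu)=\big\{m:\ m_t=\mu,\ \la|x|^2,m_s\ra\le C(1+\la|x|^2,\mu\ra),\ \Wc_1(m_s,m_r)\le C|s-r|^{1/2}\big\},
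\]
with $C=C(d,K,T)$. This set is convex, and compact for uniform $\Wc_1$-convergence. It follows that optimal plans exist. Since plans can be concatenated, we have the dynamic programming principle
\begin{equation}\label{DPP}
v(t,\mu)=\sup_\pi\Big\{\int_{\{r\le s\}}f(r,x,m_r,a)\,d\pi+v(s,m_s)\Big\}.
\end{equation}

\begin{Remark}
The function $v$ is the value function of the strong formulation used in \cite{CGKPR}. Indeed, by superposition, admissible plans are the occupation measures of the relaxed controls of \cite{La17}. The relaxed and strong values agree when $\mu$ has a moment of order greater than $2$, by \cite[Theorem 2.4]{La17}. Both are continuous on $\Pc_2$, the first by Theorem \ref{T:EK} and the second by the usual stability estimate for the state equation.
\end{Remark}

\paragraph{The action functional.} For a flow $m$ and a function $w$ on $[t,T]\times\R^d$, let
\begin{align*}
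\Sc(\mu,m,w)&=\la w_t,\mu\ra-\la w_T,m_T\ra+G(m_T)+\int_t^T\big[\la\partial_sw_s,m_s\ra+\Hc(s,m_s,w_s)\big]ds,\\
\Gap(\pi,w)&=\int\big[H(m_s,\D w_s)-h(m_s,a,\D w_s)\big]d\pi\ \ge\ 0.
\end{align*}
Testing \eqref{FP} with $w$ gives, for every $\pi$ admissible from $(t,\mu)$,
\begin{equation}\label{Identity}
J(\pi)=\Sc(\mu,m,w)-\Gap(\pi,w).
\end{equation}
By truncation, this holds for every continuous $w$ which is $C^{1,2}$ for $s<T$, has bounded gradient, and has $\|D^2w_s\|_0+\|\partial_sw_s/(1+|x|)\|_0$ integrable in $s$.

\paragraph{Negligible sets.} We use the following variant of Aronszajn's null sets \cite{Ar76}.

\begin{Definition}\label{D:Null}
A \emph{random mixture} is a random element of $\Pc_2$ of the form $\sum_jY_j\nu_j/\sum_jY_j$. Here $(\nu_j)_{j\ge1}$ is a sequence whose convex hull is dense in $\Pc_2$, and the $Y_j>0$ are independent, have absolutely continuous laws, and satisfy $\sum_jY_j\la1+|x|^2,\nu_j\ra<\infty$ a.s.

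A subset of $\Pc_2$ is \emph{negligible} if it is null for the law of every random mixture. A property holds for \emph{almost every} $(t,\mu)$ if it holds a.e.\ for the product of Lebesgue measure with every such law.
\end{Definition}

The $\nu_j$ may be, for example, Gaussian laws or Dirac masses. A negligible set has empty interior, because a random mixture can be concentrated near any given $\nu_1$.

\section{Evans--Krylov estimate and pointwise solutions}\label{S:EK}

Proposition \ref{P:Bellman} provides an exponent $\alpha\in(0,1)$ and a continuous integrable function $\theta$ on $[0,T)$, which are fixed from now on. Their purpose is the following. A Bellman equation with a $7\theta(s)$-Lipschitz source and a $7K$-Lipschitz terminal condition has a classical solution such that $K(1+\|\D w_s\|_0)\le\theta(s)$.

We first solve the auxiliary game, by a fixed point argument of the type used in \cite{La15}.

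\begin{Lemma}\label{L:Game}
Let $t<T$ and $\nu\in\Pc_2$. For $s\in[t,T)$, $\mu'\in\Pc_2$ and $K(1+\|\D\phi\|_0)\le\theta(s)$, let $\Gamma(s,\mu',\phi)$ and $\Gamma_T(\mu')$ be functions on $\R^d$ vanishing at $0$, with Lipschitz constants at most $7\theta(s)$ and $7K$. Suppose that their values are jointly continuous in $(s,\mu',\phi)$, for $\Wc_1$ and for locally uniform convergence of $\D\phi$.

Then there are a plan $\pi'$ admissible from $(t,\nu)$, with flow $m'$, and a function $w$ as in Proposition \ref{P:Bellman}, such that $\Gap(\pi',w)=0$ and
\[
\partial_sw+H(m'_s,\D w)+\ell_s=0,\qquad\ell_s=\Gamma(s,m'_s,w_s),\qquad w_T=\Gamma_T(m'_T).
\]
Moreover, every plan $\pi$ admissible from a point $(t,\mu)$, with flow $m$, satisfies
\begin{align}
J(\pi)-J(\pi')\le{}&\la w_t,\mu-\nu\ra+G(m_T)-G(m'_T)-\la w_T,m_T-m'_T\ra\notag\\
&+\int_t^T\Big[\la H(m_s,\D w_s)-H(m'_s,\D w_s),m_s\ra-\la\ell_s,m_s-m'_s\ra\Big]ds.\label{Compare}
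\end{align}
\end{Lemma}
\begin{proof}
Let $\mathcal K$ be the closed convex hull, in $C([t,T);C^2_{\rm loc})$, of all the solutions given by Proposition \ref{P:Bellman}. It is compact by \eqref{Bounds} and the equation, and its elements satisfy the first bound in \eqref{Bounds}.

Given $(m,w)\in\Mc(t,\nu)\times\mathcal K$, let $w'$ be the solution with frozen flow $m$, source $\Gamma(s,m_s,w_s)$ and terminal condition $\Gamma_T(m_T)$. By its control representation and the compactness of $\mathcal K$, it depends continuously on $(m,w)$. Consider the plans $\pi'$ which solve \eqref{FP} from $\nu$, with $m$ frozen in $\bb$, and satisfy
\[
\int\big[H(m_s,\D w'_s)-h(m_s,a,\D w'_s)\big]d\pi'=0.
\]
They form a convex set. This set is nonempty, because a Borel maximizer of $h$ defines a nondegenerate stochastic differential equation with bounded coefficients, which has a weak solution \cite[Theorem 2.6.1]{Kr80}. Along a convergent sequence of pairs $(m,w)$ such plans are tight. The integrands converge locally uniformly for $s<T$ and are bounded by $C\theta(s)$, so both conditions pass to the limit.

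The correspondence $(m,w)\mapsto\{(m',w')\}$, where $m'$ ranges over the flows of these plans, therefore has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

Finally, by \eqref{Identity}, $J(\pi)-J(\pi')\le\Sc(\mu,m,w)-\Sc(\nu,m',w)$. Substituting the equation for $\partial_sw$ gives \eqref{Compare}.
\end{proof}

By Kantorovich duality and a partition of unity, there is a $\Wc_1$-continuous map $\psi$, defined for $\mu\ne\mu'$, with values in the $1$-Lipschitz functions vanishing at $0$, such that $\la\psi(\mu,\mu'),\mu-\mu'\ra\ge\frac12\Wc_1(\mu,\mu')$. For $N>0$ put $\Psi_N=\min\{N\Wc_1^\alpha,1\}\psi$, and $\Psi_N=0$ on the diagonal. Then $\Psi_N$ is continuous and
\begin{equation}\label{Psi}
\la\Psi_N(\mu,\mu'),\mu-\mu'\ra\ge\tfrac12\min\{N\Wc_1^{1+\alpha},\Wc_1\},\qquad\Wc_1=\Wc_1(\mu,\mu').
\end{equation}
For a signed measure $\eta$ with zero mass and finite first moment, we set
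\[
\|\eta\|_*=\sup_{\phi\in\mathcal B}\la\phi,\eta\ra,\qquad\mathcal B=\{\phi:\ \phi(0)=0,\ \|D\phi\|_{1+\alpha}\le1\}.
\]

\begin{Theorem}[Evans--Krylov estimate]\label{T:EK}
Let Assumption {\upshape(A)} hold. There is $C=C(d,K,\beta,T)$ such that, for $0\le t\le s<T$ and $\mu,\nu\in\Pc_2$,
\[
|v(t,\mu)-v(s,\nu)|\le C(T-s)^{-(1+\alpha)/2}\big(s-t+\|\mu-\nu\|_*\big).
\]
Moreover, $v(t,\cdot)$ is $C$-Lipschitz for $\Wc_1$.
\end{Theorem}
\begin{proof}
Let $\pi$ be optimal from $(t,\mu)$, with flow $m$. Apply Lemma \ref{L:Game} with
\[
\Gamma(s,\mu',\phi)=2\theta(s)\Psi_N(m_s,\mu'),\qquad\Gamma_T(\mu')=2K\Psi_N(m_T,\mu').
\]
Let $r=\Wc_1(m_s,m'_s)$. By \eqref{LipH}, \eqref{Bounds} and \eqref{Psi}, the integrand in \eqref{Compare} is at most
\[
\theta(s)\big(r-\min\{Nr^{1+\alpha},r\}\big)\le\theta(s)N^{-1/\alpha}.
\]
In the same way, the terminal terms contribute at most $KN^{-1/\alpha}$. Hence
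\[
v(t,\mu)-v(t,\nu)\le\la w_t,\mu-\nu\ra+CN^{-1/\alpha}.
\]
The bounds \eqref{Bounds} on $w_t$ do not depend on $N$. Letting $N\to\infty$, and exchanging $\mu$ and $\nu$, proves both claims at equal times. Finally, \eqref{FP} gives $\|m_s-\mu\|_*\le C(s-t)$ for every admissible plan, so the estimate in time follows from \eqref{DPP}.
\end{proof}

A centered perturbation of size $\sqrt\eps$ moves a law by only $O(\eps)$ in the norm $\|\cdot\|_*$. First-order differentiability for this norm therefore gives the second-order expansion that \eqref{HJB} requires.

\begin{Theorem}[Pointwise solution]\label{T:AE}
Let Assumption {\upshape(A)} hold. For almost every $(t,\mu)$ there are $q\in\R$ and a function $\phi$, with $|q|+\|D\phi\|_{1+\alpha}\le C(T-t)^{-(1+\alpha)/2}$, such that the following holds.
\begin{enumerate}[\upshape1)]
\item Let $\tau\in\R$, and let $\xi,U,V$ be square integrable, with $\P_\xi=\mu$ and $\E[V|\xi]=0$. Then, as $\eps\downarrow0$,
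\[
v\big(t+\eps\tau,\P_{\xi+\eps U+\sqrt\eps V}\big)=v(t,\mu)+\eps\Big(q\tau+\E\big[D\phi(\xi)\cdot U+\tfrac12D^2\phi(\xi)V\cdot V\big]\Big)+o(\eps).
\]
\item Equation \eqref{HJB} holds at $(t,\mu)$ with $(\partial_tv,\partial_\mu v,\partial_x\partial_\mu v)=(q,D\phi,D^2\phi)$, that is, $q+\Hc(t,\mu,\phi)=0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Step I. Differentiability.} Let $\mu$ be a random mixture. By Theorem \ref{T:EK}, $v(t,\mu)$ is locally Lipschitz in $(t,Y_1,\dots,Y_i)$ when the other weights are fixed. By the theorems of Rademacher and Fubini, for almost every $(t,\mu)$ and all $i$, the function
\[
(s,c)\longmapsto v\Big(s,\mu+\sum_{j\le i}c_j(\nu_j-\mu)\Big)
\]
is differentiable at $(t,0)$. Fix such a point, and let $q$ be the time derivative.

Let $E_*$ be the completion of the measures with zero mass and finite first moment under $\|\cdot\|_*$. The derivatives in $c$ define a linear form on the span of the $\nu_j-\mu$, which is dense in $E_*$. By Theorem \ref{T:EK}, its norm is at most $L=C(T-t)^{-(1+\alpha)/2}$. As $\mathcal B$ is convex, symmetric and compact for pointwise convergence, the form is represented by some $\phi\in L\mathcal B$.

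Suppose that $\eps_j\downarrow0$ and that $(t_j-t,\mu_j-\mu)/\eps_j$ is relatively compact in $\R\times E_*$. Then
\begin{equation}\label{Hadamard}
v(t_j,\mu_j)=v(t,\mu)+q(t_j-t)+\la\phi,\mu_j-\mu\ra+o(\eps_j).
\end{equation}
To see this, pass to a convergent subsequence, approximate the limit of $(\mu_j-\mu)/\eps_j$ by an element of the span, and use the Lipschitz estimate.

\emph{Step II. Proof of 1).} By Taylor's formula, $\eps^{-1}\E[\varphi(\xi+\eps U+\sqrt\eps V)-\varphi(\xi)]$ converges to $\E[D\varphi(\xi)\cdot U+\frac12D^2\varphi(\xi)V\cdot V]$, uniformly in $\varphi\in\mathcal B$. Thus \eqref{Hadamard} applies.

\emph{Step III. Proof of 2).} Consider the forms $(m_{t+\eps}-\mu)/\eps$, for all $\eps$ and all admissible plans. By \eqref{FP} and tightness, they are equicontinuous on $\mathcal B$, which is compact in $C^2_{\rm loc}$. They are therefore relatively compact in $E_*$. From \eqref{DPP}, \eqref{Hadamard} and \eqref{FP} we get
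\[
0=q+\lim_{\eps\downarrow0}\ \sup_\pi\ \frac1\eps\int_{\{s\le t+\eps\}}h(m_s,a,\D\phi)\,d\pi.
\]
The limit is at most $\Hc(t,\mu,\phi)$, since $h\le H$. This value is attained by the constant control $a_s=\hat a(X_t)$, where $\hat a(x)$ is a Borel maximizer of $h(t,x,\mu,\cdot,\D\phi(x))$.
\end{proof}

\begin{Remark}\label{R:Sharp}\upshape
(a) If the data do not depend on $\mu$, then $v$ is linear in $\mu$, and Theorem \ref{T:EK} is the finite-dimensional $C^{2+\alpha}$ estimate. The exponent cannot be better than in that case.

(b) The distance $\Wc_1$ in (A) cannot be replaced by $\Wc_2$. With $b=f=0$, $\sigma=I_d$ and $g=\min\{1,\Wc_2(\mu,\delta_0)\}$, the function $v(t,\cdot)$ is not even $\Wc_1$-continuous for $t$ close to $T$.

(c) Under (A) alone, the corners of $v$ can be dense in an open set. Take $d=T=1$, $A=[0,1]$, $b=a$, $\sigma=1$ and $f=-c(a)$, where $c'$ is twice the Cantor function. Let $g=\Phi(y)$, where $y$ is the mean of $\mu$ and $\Phi\in C_b^\infty$ equals $y^2/2$ on $[0,2]$. For $y\in(0,1)$ and $\tau=1-t>0$, Jensen's inequality gives
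\[
v(t,\mu)=y^2/2+\tau\max_{a\in[0,1]}\{ya+\tau a^2/2-c(a)\}.
\]
Each maximizer is interior, so it satisfies $y=c'(a)-\tau a$. It lies in the Cantor set, since the objective is strictly convex on the gaps. If the maximizer were unique for all $y$ in an interval, it would map that interval continuously and injectively into the Cantor set, which is impossible. Hence $v$ has a corner for a dense set of $y\in(0,1)$.
\end{Remark}

\section{Characteristics}\label{S:Char}

In this section and in the next two, Assumptions (A) and (B) hold. Let $G'(m)$ be the derivative of $G$, and let $R(s,m,\phi)$ be the function which represents the form
\[
\eta\longmapsto\la D_mH(s,\cdot,m,\D\phi)[\eta],m\ra.
\]
Then $D_m\Hc=H+R$. For $m\in\Pc_2$, \eqref{LipH} gives $\Lip G'(m)\le K$ and $\Lip R\le K(1+\|\D\phi\|_0)$. If moreover $\D\phi$ and $\D\phi'$ are bounded by $N$, then (B) gives, for every $j$,
\begin{equation}\label{Rbounds}
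\|R(s,m,\phi)\|_j\le C_{j,N},\qquad\|R(s,m,\phi)-R(s,m,\phi')\|_j\le C_{j,N}\la|\D\phi-\D\phi'|,m\ra.
\end{equation}
Since $H$ is differentiable in $\zeta$, we have $\bb=H_\zeta$ at every maximizer of $h$. In particular, the second-order part of $H_\zeta$ is uniformly elliptic. The characteristic system is
\begin{equation}\label{Char}
\begin{cases}
\partial_sw+H(m_s,\D w)+R(s,m_s,w_s)=0,&w_T=G'(m_T),\\
\frac d{ds}\la\phi,m_s\ra=\la H_\zeta(m_s,\D w_s)\cdot\D\phi,m_s\ra\quad\forall\phi\in C^2,\quad&m_t=\mu.
\end{cases}
\end{equation}

We shall use the Schauder theory with no regularity in time, see \cite{KP10}. Let $r>0$ be a non-integer. Suppose that $\cc$ is uniformly elliptic, and that $\cc$ and $F$ are continuous and bounded in $C^r$, uniformly in time. Then the problem $\partial_su+\cc\cdot\D u=F$, $u_T=\gamma\in C^{r+2}$, has a unique bounded solution, and $\sup_s\|u_s\|_{r+2}\le C(\|\gamma\|_{r+2}+\sup_s\|F_s\|_r)$.

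\begin{Proposition}\label{P:Necessary}
There are constants $C_j$ with the following property. If $t<T$ and $m$ is the flow of an optimal plan from $(t,\mu)$, there is $w$ such that $(m,w)$ solves \eqref{Char} and
\begin{equation}\label{OptDef}
\Sc(\mu,m,w)=v(t,\mu),\qquad\sup_s\big(\|w_s\|_j+\|\partial_sw_s\|_j\big)\le C_j\quad\text{for all }j\in\mathbb N.
\end{equation}
\end{Proposition}
\begin{proof}
\emph{Step I. Construction of $w$.} Apply Lemma \ref{L:Game} with $\nu=\mu$ and, up to additive constants,
\[
\Gamma(s,\mu',\phi)=R(s,\mu',\phi)+6\theta(s)\Psi_{N(s)}(m_s,\mu'),\qquad\Gamma_T(\mu')=G'(\mu')+6K\Psi_{N_T}(m_T,\mu').
\]
The number $N_T$ and the positive continuous function $N$ on $[t,T)$ are chosen below. Let $r_s=\Wc_1(m_s,m'_s)$, $\Delta_s=H(m_s,\D w_s)-H(m'_s,\D w_s)$, and
\[
I_s=\la\Delta_s,m_s\ra-\la R(s,m'_s,w_s),m_s-m'_s\ra.
\]
On the one hand, $I_s\le2\theta(s)r_s$. On the other hand,
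\[
I_s=\la\Delta_s,m_s-m'_s\ra+\big\la\Delta_s-D_mH(m'_s,\D w_s)[m_s-m'_s],\,m'_s\big\ra.
\]
By (B) and \eqref{Bounds}, $\|\Delta_s\|_\alpha\le C(s)r_s$, and the last term is at most $C(s)\min\{r_s,1\}^2$. So $I_s\le N_0(s)r_s^{1+\alpha}$, for a continuous function $N_0$ on $[t,T)$ which does not depend on $N$ or $N_T$.

Take $N=N_0/(2\theta)$. By \eqref{Psi}, the integrand in \eqref{Compare} is at most $-\theta(s)\min\{N(s)r_s^{1+\alpha},r_s\}$. The same argument makes the sum of the terminal terms nonpositive when $N_T$ is large. The left-hand side of \eqref{Compare} is nonnegative, by optimality. Hence $m'=m$, the penalties vanish, and $\pi'$ is optimal. Since $\Gap(\pi',w)=0$, we obtain $\Sc(\mu,m,w)=v(t,\mu)$ and the second line of \eqref{Char}.

\emph{Step II. Bounds.} The terminal condition is now smooth, so $\D w$ is bounded, by Proposition \ref{P:Bellman}-2). By \eqref{Rbounds}, $R$ is bounded in every $C^j$. Adding a function of time to $w$, which does not change $\Sc$, we obtain the first line of \eqref{Char}. Proposition \ref{P:Bellman}-2) now bounds $\D w_s$ in $C^\alpha$ up to time $T$. The Schauder estimate, applied repeatedly to difference quotients in $x$, gives \eqref{OptDef}.
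\end{proof}

We denote by $\Opt(t,\mu)$ the nonempty set of pairs $(m,w)$, with $m\in\Mc(t,\mu)$, which satisfy \eqref{Char} and \eqref{OptDef}.

\paragraph{Function spaces.} Fix $k\ge d+4$. Let $E=E_k$ and $\Yb=C([t,T];E)$. Let $\Vb$ be the space of continuous functions $F$ on $[t,T]\times\R^d$ with $\sup_s\|F_s\|_{k+1/2}<\infty$. Let $\Ub$ be the space of functions $w$ with $\sup_s\|w_s\|_{k+5/2}<\infty$ and $\partial_sw\in\Vb$. By (B), $\Sc$ is smooth on $E\times\Yb\times\Ub$, and the two lines of \eqref{Char} read $\Sc_m=0$ and $\Sc_w=0$.

When the initial time varies, we map $[t',T]$ affinely onto $[t,T]$. Then $t'$ is a smooth parameter in all the maps below, and we usually omit it.

\begin{Lemma}\label{L:Compact}
Let $(t_j,\mu_j)\to(t,\mu)$ in $[0,T)\times\Pc_2$ and $(m^j,w^j)\in\Opt(t_j,\mu_j)$. Then a subsequence converges in $\Yb\times\Ub$ to an element of $\Opt(t,\mu)$.
\end{Lemma}
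\begin{proof}
Along a subsequence, $m^j\to m$ uniformly in $\Wc_1$, and $w^j\to w$ locally uniformly together with all space derivatives. By tightness and \eqref{Rbounds}, the sources $R(s,m^j_s,w^j_s)$ converge in every $C^i$, uniformly in $s$. So do the terminal conditions. Thus $(m,w)$ solves \eqref{Char}, and the maximum principle gives $w^j\to w$ uniformly on the whole space. Interpolation and the equation give convergence in $\Ub$. Finally, \eqref{OptDef} passes to the limit because $v$ is continuous.
\end{proof}

\paragraph{Linearization.} Fix $(m,w)\in\Opt(t,\mu)$, and set $\cc=H_\zeta(m_s,\D w_s)$. For $r\le s$, let $P_{r,s}\phi$ be the solution at time $r$ of $\partial_ru+\cc\cdot\D u=0$, $u_s=\phi$. For a function $z$, put
\[
\varrho_z(s)=\la|\D z_s|,m_s\ra.
\]

\begin{Lemma}\label{L:Linear}
Near $(\mu,m,w)$, the second line of \eqref{Char} has a locally unique solution $m'=\mm(\mu',w')$, which is smooth from $E\times\Ub$ to $\Yb$. Define
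\[
\Jc(\mu',w')=\Sc(\mu',m',w'),\qquad\Fc(\mu',w')=\big(\partial_sw'+D_m\Hc(s,m'_s,w'_s),\ w'_T-G'(m'_T)\big).
\]
Then the following holds, the derivatives being taken at $(\mu,w)$.
\begin{enumerate}[\upshape1)]
\item $\Jc(\mu',w')\le v(t,\mu')$ for $\mu'\in\Pc_2$, with equality at $(\mu,w)$.
\item The derivative $\eta=\mm_wz$ satisfies
\begin{equation}\label{Volterra}
\|\eta_s\|_E\le C\int_t^s\la|H_{\zeta\zeta}\D z_r|,m_r\ra\,dr\le C\int_t^s\varrho_z(r)\,dr.
\end{equation}
\item $\Fc_w\colon\Ub\to\Vb\times C^{k+5/2}$ is a Fredholm operator of index $0$. The elements of its kernel have bounded space derivatives of all orders, so the kernel does not depend on $k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By the Schauder estimate and a Neumann series, $P_{r,s}$ is bounded on $C^{k+1/2}$ and depends smoothly on the coefficient $\cc\in\Vb$, uniformly in $(r,s)$. Hence the solution $s\mapsto P_{t,s}^*\mu$ of the linear Fokker--Planck equation is a smooth $\Yb$-valued function of $(\mu,\cc)$. Its derivative $\eta$ in a direction $\dot\cc$ is given by
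\[
\la\phi,\eta_s\ra=\int_t^s\la\dot\cc_r\cdot\D P_{r,s}\phi,m_r\ra\,dr.
\]
Now substitute $H_\zeta(m'_s,\D w'_s)$ for the coefficient. This gives a fixed point equation for $m'$, whose derivative in $m'$ is a Volterra operator. The implicit function theorem gives $\mm$, and Gronwall's lemma gives 2).

If $\mu'\in\Pc_2$, then $m'$ is a flow in $\Pc_2$, since its equation is still uniformly elliptic. A Borel maximizer of $h(m'_s,\cdot,\D w'_s)$ turns it into an admissible plan with zero gap. So 1) follows from \eqref{Identity}.

Finally, $\Fc_w$ is the sum of the isomorphism $z\mapsto(\partial_sz+\cc\cdot\D z,z_T)$ and of a remainder. By \eqref{Rbounds} and \eqref{Volterra}, the remainder is bounded in every $C^j$ by $C_j\sup_s\varrho_z(s)$. Bounded subsets of $\Ub$ are precompact for this seminorm, by tightness and the Arzel\`a--Ascoli theorem. So the remainder is compact, and 3) follows.
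\end{proof}

\section{Partial regularity theorem}\label{S:Partial}

\begin{Definition}
A point $(t,\mu)\in[0,T)\times\Pc_2$ is \emph{regular} if $\Opt(t,\mu)$ has exactly one element and the corresponding operator $\Fc_w$ is injective. We denote by $\Oc$ the set of regular points.
\end{Definition}

\begin{Theorem}[Partial regularity]\label{T:Partial}
Let Assumptions {\upshape(A)} and {\upshape(B)} hold.
\begin{enumerate}[\upshape1)]
\item The set $\Oc$ is open, and the optimal flow from each of its points is unique. Near each of its points, and for every $k$, $v$ is the restriction of a $C^\infty$ function on an open subset of $\R\times E_k$. It solves \eqref{HJB} classically on $\Oc$.
\item For every $t\in[0,T)$, the closed set $\{\mu:(t,\mu)\notin\Oc\}$ is negligible. In particular, it is nowhere dense.
\item If $\mu$ has full support, then $(t,\mu)\in\Oc$ if and only if
\begin{equation}\label{Second}
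\limsup_{r\to0}\frac{v(t,\mu+re)+v(t,\mu-re)-2v(t,\mu)}{r^2}<\infty
\end{equation}
for every $e=\varphi\mu$ with $\varphi$ bounded and continuous and $\la\varphi,\mu\ra=0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Step I. Proof of 1).} At a regular point, $\Fc_w$ is invertible by Lemma \ref{L:Linear}. The equation $\Fc=0$ therefore has a locally unique smooth solution $w'=\mathsf w(t',\mu')$, along which $\Fc_w$ stays invertible. By Lemma \ref{L:Compact}, for $(t',\mu')$ close to $(t,\mu)$, all of $\Opt(t',\mu')$ lies in the neighbourhood where uniqueness holds. So $(t',\mu')$ is regular, and
\[
v(t',\mu')=\Jc\big(t',\mu',\mathsf w(t',\mu')\big).
\]
This is the smooth extension. The optimal flow is unique by Proposition \ref{P:Necessary}. Admissible flows are Lipschitz in $E$, so the equation follows from \eqref{DPP}, as in Step III of the proof of Theorem \ref{T:AE}.

\medskip
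\emph{Step II. A criterion.} Let $\mathcal E$ be a family of measures $e$ such that $\mu\pm re\in\Pc_2$ for small $r$. Suppose that the only bounded continuous functions annihilated by $\mathcal E$ are the constants. We claim that $(t,\mu)$ is regular if \eqref{Second} holds for all $e\in\mathcal E$. We split the proof into three substeps.

\emph{Substep II-a. An expansion.} Let $(m,w)\in\Opt(t,\mu)$, $z\in\ker\Fc_w$ and $\eta=\mm_wz$. The pair $(\eta,z)$ solves the linearization of the system $\Sc_m=0$, $\Sc_w=0$. Since $\mu$ enters $\Sc$ only through $\la w_t,\mu\ra$, the Hessian of $\Sc$ at $(\mu,m,w)$ satisfies
\[
\Sc''\big[(0,\eta,z),(e,\eta',z')\big]=\la z_t,e\ra\qquad\text{for all }e,\eta',z'.
\]
Taylor's formula and Lemma \ref{L:Linear}-1) give, for every $N\in\R$,
\begin{equation}\label{Expansion}
v(t,\mu+re)\ge\Jc(\mu+re,w+Nrz)=v(t,\mu)+r\la w_t,e\ra+r^2\big(N\la z_t,e\ra+c_e\big)+o(r^2),
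\end{equation}
where $c_e$ does not depend on $N$.

\emph{Substep II-b. The operator $\Fc_w$ is injective.} Add \eqref{Expansion} for $r$ and $-r$. As $N$ is arbitrary, \eqref{Second} forces $\la z_t,e\ra=0$ for all $e\in\mathcal E$. Thus $z_t$ is a constant. By \eqref{Rbounds} and \eqref{Volterra}, the equation $\Fc_wz=0$ implies
\begin{equation}\label{UC}
\|\partial_sz_s+\cc_s\cdot\D z_s\|_k\le C\Big(\varrho_z(s)+\int_t^s\varrho_z(r)\,dr\Big).
\end{equation}
The coefficient $\cc$ is Lipschitz in time, by \eqref{OptDef} and because $m$ is Lipschitz in $E$. Lemma \ref{L:UC}, applied to $z-z_t$, shows that $z$ is constant. Then $\eta=0$, and the terminal condition gives $z=0$.

\emph{Substep II-c. The set $\Opt(t,\mu)$ has one element.} Let $(m,w)$ and $(m',w')$ be two elements, and let $z=w-w'$. Use \eqref{Expansion} with $N=0$, for $w$ at $r$ and for $w'$ at $-r$. By \eqref{Second}, $\la z_t,e\ra=0$ for all $e\in\mathcal E$, so $z_t$ is again a constant. If $\cc'$ and $P'$ correspond to $(m',w')$, then
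\[
\la\phi,m_s-m'_s\ra=\int_t^s\la(\cc_r-\cc'_r)\cdot\D P'_{r,s}\phi,m_r\ra\,dr.
\]
Gronwall's lemma gives $\|m_s-m'_s\|_E\le C\int_t^s\varrho_z(r)\,dr$. Subtracting the two backward equations, we obtain \eqref{UC}, with $\cc$ replaced by $\int_0^1H_\zeta(m_s,\D w'_s+\tau\D z_s)\,d\tau$. As before, $z$ is constant, so $m=m'$ and $z=0$. This proves the claim.

\medskip
\emph{Step III. Proof of 3).} If $\mu$ has full support, the measures $\varphi\mu$ form a family as in Step II. The converse implication follows from 1).

\medskip
\emph{Step IV. Proof of 2).} We first show that $v(t,\cdot)$ is semiconvex on every compact segment $I\subset\Pc_2$. Let $e$ be the direction of $I$. By Lemma \ref{L:Compact}, the triples $(\mu,m,w)$ with $\mu\in I$ and $(m,w)\in\Opt(t,\mu)$ form a compact set. Cover it by finitely many neighbourhoods on which Lemma \ref{L:Linear} applies and $\Jc$ has bounded second derivatives. We obtain $C,r_0>0$ such that, for all these triples,
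\[
v(t,\mu+re)\ge v(t,\mu)+r\la w_t,e\ra-Cr^2\qquad\text{if }|r|\le r_0\text{ and }\mu+re\in I.
\]
This is the semiconvexity. It implies \eqref{Second} at almost every point of $I$.

Now let $\mu$ be a random mixture. When only $Y_j$ varies, $\mu$ moves on a segment parallel to $e_j=\nu_j-\mu$, with nonzero speed unless $e_j=0$. By Fubini's theorem, almost surely \eqref{Second} holds for every $e_j$. The family $(e_j)_j$ is as in Step II, because $\mu$ dominates a positive multiple of each $\nu_j$ and the convex hull of the $\nu_j$ is dense. Hence $(t,\mu)$ is almost surely regular.
\end{proof}

\section{Cooperative $n$-player game and rate of convergence}\label{S:Rate}

Let $X^1_t,\dots,X^n_t$ be independent with law $\mu$, and consider
\[
dX^i_s=b(s,X^i_s,\hat\mu^n_s,a^i_s)\,ds+\sigma(s,X^i_s,\hat\mu^n_s,a^i_s)\,dB^i_s,\qquad\hat\mu^n_s=\frac1n\sum_{i=1}^n\delta_{X^i_s}.
\]
The $B^i$ are independent Brownian motions on an arbitrary filtered space, and the controls are progressively measurable for its whole filtration. The reward is $\E J(\pi^n)$, where $\pi^n=ds\,\frac1n\sum_i\delta_{(X^i_s,a^i_s)}$ is the empirical plan. Let $v_n(t,\mu)$ be the supremum of the reward. Up to smoothing, these are the approximations of \cite[Appendix A]{CGKPR}, whose convergence is taken there from \cite{La17} without a rate. In this section $k=d+4$.

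\begin{Theorem}\label{T:Rate}
Let Assumptions {\upshape(A)} and {\upshape(B)} hold. Let $(t,\mu)\in\Oc$, and suppose that $\mu$ has a finite moment of order $p>\max\{d,4\}$. Then there is $C$, independent of $n$, such that
\[
|v_n(t,\mu)-v(t,\mu)|\le\frac Cn.
\]
Moreover, if $m^*$ is the optimal flow from $(t,\mu)$, every $\eps$-optimal control of the $n$-player game satisfies
\[
\E\Big[\sup_{t\le s\le T}\|\hat\mu^n_s-m^*_s\|_{E_{d+4}}^2\Big]\le C\Big(\frac1n+\eps\Big).
\]
\end{Theorem}

Both rates are optimal. This is seen with independent uncontrolled particles, $f=0$ and $G(\mu)=\la\kappa,\mu\ra^2$, for a nonconstant $\kappa\in C_b^\infty$.

The proof rests on a deterministic estimate. For any plan $\pi$, admissible or not, define its \emph{defect} $M$ by
\[
\la\phi,M_s\ra=\la\phi,m_s-\mu\ra-\int_{\{r\le s\}}\bb(r,x,m_r,a)\cdot\D\phi\,d\pi,\qquad\|M\|=\sup_s\sup_{\|\phi\|_{k-2}\le1}\la\phi,M_s\ra.
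\]
Note that $\|M\|$ is bounded by a constant. For $w\in\Ub$, identity \eqref{Identity} becomes
\begin{equation}\label{IdentityM}
J(\pi)=\Sc(\mu,m,w)-\Gap(\pi,w)+\Lambda(w,M),\qquad\Lambda(w,M)=\la w_T,M_T\ra-\int_t^T\la\partial_sw_s,M_s\ra\,ds.
\end{equation}
Let $\Opt(t,\mu)=\{(m^*,w^*)\}$, let $\cc$ and $P$ correspond to this pair, and set
\[
\mathcal R(\pi)=J(\pi)-v(t,\mu)-\Lambda(w^*,M).
\]

\begin{Proposition}\label{P:Stability}
Let $(t,\mu)\in\Oc$.
\begin{enumerate}[\upshape1)]
\item Every plan with $\Gap(\pi,w^*)=0$ satisfies $\mathcal R(\pi)\ge-C\|M\|^2$.
\item For every $L$ there is $C$ such that every plan with $\sup_s\la|x|^2,m_s\ra\le L$ satisfies
\[
\mathcal R(\pi)\le C\|M\|^2-C^{-1}\|m-m^*\|_\Yb^2.
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Step I. Basic estimates and proof of 1).} Since $\Sc_m=0$ at $(\mu,m^*,w^*)$, \eqref{IdentityM} gives
\begin{equation}\label{Quadratic}
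|\mathcal R(\pi)+\Gap(\pi,w^*)|\le C\|m-m^*\|_\Yb^2.
\end{equation}
For bounded $\zeta$ and $|\zeta'|\le1$, the inequality $h(a,\zeta+\zeta')\le H(\zeta+\zeta')$ yields $(\bb-H_\zeta)\cdot\zeta'\le H-h+C|\zeta'|^2$. Taking for $\zeta'$ a small multiple of $\bb-H_\zeta$, we get $|\bb-H_\zeta|^2\le C(H-h)$. Thus $u:=\bb(r,x,m_r,a)-\cc(r,x)$ satisfies
\begin{equation}\label{uL2}
\int_{\{r\le s\}}|u|^2\,d\pi\le C\Gap(\pi,w^*)+C\int_t^s\|m_r-m^*_r\|_E^2\,dr.
\end{equation}
Testing the definition of $M$ with $P_{r,s}\phi$ gives, uniformly for $\|\phi\|_{k+1/2}\le1$,
\begin{equation}\label{Duhamel}
\la\phi,m_s-m^*_s\ra=\int_{\{r\le s\}}u\cdot\D P_{r,s}\phi\,d\pi+O(\|M\|).
\end{equation}
If the gap vanishes, Gronwall's lemma gives $\|m-m^*\|_\Yb\le C\|M\|$. Then 1) follows from \eqref{Quadratic}.

\medskip
\emph{Step II. Blow-up.} Suppose that 2) fails. Then there are plans $\pi^j$, with second moments at most $L$, such that
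\begin{equation}\label{Contra}
\mathcal R(\pi^j)>j\|M^j\|^2-\delta_j^2/j,\qquad\delta_j=\|m^j-m^*\|_\Yb.
\end{equation}
As $\mathcal R$ and $\delta_j$ are bounded, $\|M^j\|\to0$ and $\liminf J(\pi^j)\ge v(t,\mu)$. The curves $m^j-M^j$ are equi-Lipschitz in $E$, and the $m^j_s$ lie in a $\Wc_1$-compact set. Along a subsequence, $m^j$ therefore converges uniformly in $\Wc_1$, and $\pi^j$ converges weakly to an admissible plan. This plan is optimal, so its flow is $m^*$ and $\delta_j\to0$. By \eqref{Quadratic} and \eqref{Contra},
\[
\delta_j>0,\qquad\|M^j\|=o(\delta_j),\qquad\Gap(\pi^j,w^*)\le C\delta_j^2.
\]

By \eqref{uL2}, the vector measure $\delta_j^{-1}u^j\pi^j$ has variation at most $C\pi^j(F)^{1/2}$ on each Borel set $F$. These measures are thus bounded, tight, and uniformly small on short time intervals. The functions $\D P_{r,s}\phi$ in \eqref{Duhamel} are bounded and equicontinuous in $(r,x)$. Hence, along a further subsequence, $(m^j-m^*)/\delta_j$ converges in $\Yb$ to some $\eta$, with $\|\eta\|_\Yb=1$.

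For $z\in\Ub$, apply \eqref{IdentityM} with $w=w^*+\delta_jz$. This gives
\[
-\delta_j^2/j\le\mathcal R(\pi^j)\le\Sc(\mu,m^j,w^*+\delta_jz)-v(t,\mu)+\delta_j\Lambda(z,M^j).
\]
Dividing by $\delta_j^2$ and passing to the limit, we find
\begin{equation}\label{Hess}
\Sc_{mm}[\eta,\eta]+2\Sc_{mw}[\eta,z]+\Sc_{ww}[z,z]\ge0\qquad\text{for all }z\in\Ub.
\end{equation}

\medskip
\emph{Step III. Inequality \eqref{Hess} implies $\eta=0$.} We have
\begin{align*}
\Sc_{ww}[z,z']&=\int_t^T\la H_{\zeta\zeta}\D z_s\cdot\D z'_s,m^*_s\ra\,ds,\\
\Sc_{mw}[\eta',z]&=\int_t^T\la\partial_sz_s+\cc_s\cdot\D z_s+D_\phi R[z_s],\eta'_s\ra\,ds-\la z_T,\eta'_T\ra.
\end{align*}
By \eqref{Rbounds}, the term $D_\phi R[z_s]$ is a Volterra perturbation of the backward problem. So the map
\begin{equation}\label{Iso}
z\longmapsto\big(\partial_sz+\cc\cdot\D z+D_\phi R[z],\ z_T\big)
\end{equation}
is an isomorphism from $\Ub$ onto $\Vb\times C^{k+5/2}$. In particular, $\Sc_{mw}[\eta',\cdot]=0$ only for $\eta'=0$.

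The form $\Sc_{ww}$ is nonnegative, because $H$ is convex in $\zeta$. Let $(\mathbb H,(\cdot,\cdot))$ be the separated completion of $\Ub$ for this form. By \eqref{Volterra}, $\mm_w$ extends to a bounded operator from $\mathbb H$ to $\Yb$. Differentiating $\Sc_w(\mu,\mm(\mu,w),w)=0$ gives
\begin{equation}\label{Adjoint}
\Sc_{mw}[\mm_wy,z]=-(y,z),\qquad y\in\mathbb H,\ z\in\Ub.
\end{equation}
Since $w^*$ is a local maximizer of $\Jc(\mu,\cdot)$, the form
\[
Q(y,y')=(y,y')-\Sc_{mm}[\mm_wy,\mm_wy'],
\]
which equals $-\Jc_{ww}$ on $\Ub$, is nonnegative on $\mathbb H$.

By \eqref{Hess} and the Riesz theorem, there is $y\in\mathbb H$ with $\Sc_{mw}[\eta,\cdot]=-(y,\cdot)$ and $(y,y)\le\Sc_{mm}[\eta,\eta]$. By \eqref{Adjoint}, $\eta=\mm_wy$. Thus $Q(y,y)\le0$, and so $Q(y,\cdot)=0$. Using \eqref{Iso}, choose $z\in\Ub$ such that
\begin{equation}\label{Kernel}
\Sc_{mm}[\eta,\cdot]+\Sc_{mw}[\cdot,z]=0.
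\end{equation}
For all $y'\in\mathbb H$, we then have
\[
(y,y')=\Sc_{mm}[\eta,\mm_wy']=-\Sc_{mw}[\mm_wy',z]=(z,y').
\]
So $y=z$ in $\mathbb H$, and $\eta=\mm_wz$. Now \eqref{Kernel} says that $\Fc_wz=0$. Since $(t,\mu)$ is regular, $z=0$. Hence $\eta=0$, which contradicts $\|\eta\|_\Yb=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Rate}]
By It\^o's formula, the defect of $\pi^n$ is given by
\[
\la\phi,M_s\ra=\la\phi,\hat\mu^n_t-\mu\ra+\frac1n\sum_{i=1}^n\int_t^sD\phi(X^i_r)\cdot\sigma\,dB^i_r.
\]
It is centered, so $\E\Lambda(w^*,M)=0$ and $\E\mathcal R(\pi^n)=\E J(\pi^n)-v(t,\mu)$. We need two estimates, both uniform in the control.

The first is $\E\|M\|^2\le C/n$. Let $(\chi_y)_{y\in\mathbb Z^d}$ be a smooth partition of unity by translates, with $\chi_y$ supported in a ball $O_y$. Since $k-2>1+d/2$, the process $\chi_yM$ is a martingale in the Sobolev space $H^{2-k}$. By Doob's inequality,
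\[
\E\sup_s\|\chi_yM_s\|^2_{H^{2-k}}\le\frac Cn\,c_y,\qquad c_y=\mu(O_y)+\E\int_t^T\hat\mu^n_s(O_y)\,ds.
\]
We have $\|M\|\le C\sum_y\sup_s\|\chi_yM_s\|_{H^{2-k}}$. Moreover $\sum_y(1+|y|)^pc_y\le C$, and so $\sum_y\sqrt{c_y}\le C$ because $p>d$. Minkowski's inequality gives the estimate.

The second is that, for $L$ large, the event $\{\sup_s\la|x|^2,\hat\mu^n_s\ra>L\}$ has probability at most $C/n$. Indeed, $\la|x|^2,\hat\mu^n_t\ra$ has variance $O(1/n)$ because $p>4$, and the drifts are bounded. Also, $\frac1n\sum_i|\int_t^s\sigma\,dB^i|^2$ is at most $K^2T$ plus a martingale of variance $O(1/n)$.

We apply Proposition \ref{P:Stability}-2) outside this event, and use that all its terms are bounded on the event. This gives
\[
\E J(\pi^n)\le v(t,\mu)+C/n-C^{-1}\E\|\hat\mu^n-m^*\|_\Yb^2.
\]
Conversely, let player $i$ use a Borel maximizer of $h(s,X^i_s,\hat\mu^n_s,\cdot,\D w^*_s(X^i_s))$. The resulting system is nondegenerate and has a weak solution. Its empirical plan has zero gap, so Proposition \ref{P:Stability}-1) gives $v_n(t,\mu)\ge v(t,\mu)-C/n$. The two inequalities imply both claims.
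\end{proof}

\appendix
\section{Finite-dimensional estimates}\label{S:App}

\subsection{Bellman equations with a Lipschitz source}

We use the following pointwise form of the Evans--Krylov theorem. Let $W$ be a continuous viscosity solution of
\[
\partial_sW+\sup_a\{f^a+\bb^a\cdot\D W\}+\ell=0\qquad\text{in }[0,1)\times B_1.
\]
Suppose that the $\bb^a$ are uniformly elliptic and bounded in a space-time H\"older norm, and that the $f^a$ have norm at most $N$ in the same space. Suppose also that $\ell$ is continuous, $|\ell(s,x)|\le N|x|$ and $|W|\le N$. Then there is a quadratic polynomial $P$, with coefficients bounded by $CN$, such that $|W(0,x)-P(x)|\le CN|x|^{2+\alpha}$. Here $C$ and $\alpha\in(0,1)$ depend only on $d$, the H\"older exponent and the bounds on $\bb^a$.

This is the pointwise estimate of Wang \cite[Theorem 1.1]{Wa92}, after the gradient has been absorbed into $f^a$ by the interior $C^{1+\alpha}$ estimate of \cite{CKS}. Sources with no H\"older regularity in time, as below, were treated in \cite{TW13}.

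\begin{Proposition}\label{P:Bellman}
Let Assumption {\upshape(A)} hold. There are $\alpha\in(0,1)$ and $C,\Theta,\lambda\ge1$, depending only on $d,K,\beta,T$, such that the following holds with $\theta(s)=\Theta e^{\lambda(T-s)}(T-s)^{-1/2}$.

Let $m\in\Mc(t,\mu)$. Let $\ell\in C([t,T)\times\R^d)$ and $\gamma$ satisfy $\ell_s(0)=\gamma(0)=0$, $\Lip\ell_s\le7\theta(s)$ and $\Lip\gamma\le7K$. Let $w$ be the value function of the standard control problem with frozen flow $m$, running reward $f+\ell$ and terminal reward $\gamma$.
\begin{enumerate}[\upshape1)]
\item The function $w$ is continuous, and is a $C^{1,2}$ solution of $\partial_sw+H(m_s,\D w)+\ell=0$ for $s<T$. Moreover,
\begin{equation}\label{Bounds}
K(1+\|\D w_s\|_0)\le\theta(s),\qquad\|Dw_s\|_0\le C,\qquad\|Dw_s\|_{1+\alpha}\le C(T-s)^{-(1+\alpha)/2}.
\end{equation}
\item If $\|D\gamma\|_2\le N$, then $\sup_s\|\D w_s\|_0\le C_N$. If also $\sup_s\Lip\ell_s\le N$, then $\sup_s\|\D w_s\|_\alpha\le C_N$.
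\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Step I. A scaled estimate.} The function $w$ is a continuous viscosity solution. The usual stability estimate for the state equation gives
\[
\Lip w_s\le CL(s),\qquad L(s)=\Lip\gamma+(T-s)+\int_s^T\Lip\ell_{s'}\,ds'.
\]
Fix $(s,x)$ and $r\le1$ with $s+r^2<T$. Let $l$ be the supremum of $\Lip\ell_{s'}$ over $s'\in[s,s+r^2]$, and set
\[
W(\tau,y)=\frac1r\Big[w(s+r^2\tau,x+ry)-w(s,x)+\int_s^{s+r^2\tau}\ell(s',x)\,ds'\Big].
\]
By the Lipschitz bound and dynamic programming, $|W|\le C(L(s)+r+r^2l)$ on $[0,1)\times B_1$. The function $W$ solves an equation of the above form, with running reward $rf$, drift $rb$, and a source bounded by $r^2l|y|$. Its coefficients are H\"older continuous, because $m\in\Mc(t,\mu)$. Applying the pointwise estimate at every $x$, we obtain
\begin{equation}\label{Scaled}
r\|D^2w_s\|_0+r^{1+\alpha}[D^2w_s]_\alpha\le C\big(L(s)+r+r^2l\big).
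\end{equation}
By interpolation $\D w$ is continuous, and so the equation holds classically.

\emph{Step II. Choice of $\theta$.} Let $\tau=T-s$ and $r=\delta\sqrt\tau$, with $\delta\le\min\{1/2,T^{-1/2}\}$. Then
\[
l\le14\,\theta(s),\qquad\int_s^T\theta\le3\lambda^{-1/2}\sqrt\tau\,\theta(s),\qquad1\le\Theta^{-1}\sqrt\tau\,\theta(s).
\]
Hence \eqref{Scaled} gives, with $C$ independent of $\delta,\Theta,\lambda$,
\[
1+\|\D w_s\|_0\le C\big[\delta^{-1}(\Theta^{-1}+\lambda^{-1/2})+\delta\big]\theta(s).
\]
We choose $\delta$ small, and then $\Theta$ and $\lambda$ large. This proves the first bound in \eqref{Bounds}. The other two follow from Step I.

\emph{Step III. Proof of 2).} The function $w-\gamma$ is the value function of the problem with $f+\bb\cdot\D\gamma$ in place of $f$ and zero terminal reward. For that problem $L(s)\le C\sqrt\tau$, so \eqref{Scaled} with $r=\delta\sqrt\tau$ bounds $D^2(w-\gamma)$.

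For the last claim, extend the problem to $[T,T+2]$, with the coefficients frozen at time $T$ and the source $-H(T,\cdot,m_T,\D\gamma)$. Its value function equals $\gamma$ on that interval. Modify $\ell$ on $[T-\eps,T]$ so that the source is continuous, apply \eqref{Scaled} with $r=1$, and let $\eps\to0$.
\end{proof}

\subsection{Backward uniqueness with a memory term}

\begin{Lemma}\label{L:UC}
Let $k>2+d/2$, and let $m$ solve a Fokker--Planck equation with bounded coefficients from $(t,\mu)$. Let $\cc$ be uniformly elliptic and Lipschitz in time. Suppose that $\cc$, $z$ and $\partial_sz$ are bounded, together with all their space derivatives. If \eqref{UC} holds and $z_t=0$, then $z=0$.
\end{Lemma}
\begin{proof}
We may take $t=0$.

\emph{Step I. Reduction to $L^2$.} Let $\kappa(x)=\exp(-\sqrt{1+|x|^2})$ and $\omega=(\mu*\kappa)^{1/2}$. Then $\omega\in L^2$ and $|D^j\omega|\le C_j\omega$. Since $|\D\kappa|\le C\kappa$, Gronwall's lemma gives $m_s*\kappa\le C\omega^2$.

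Put $Z=(\omega D^\iota z)_{|\iota|\le k}$. By Sobolev's inequality,
\[
|\D z_s(y)|^2\le C\sum_{|\iota|\le k}\int|D^\iota z_s(x)|^2\kappa(x-y)\,dx.
\]
Integrating with respect to $m_s(dy)$ gives $\varrho_z(s)\le C\|Z_s\|_{L^2}$. Let $\mathsf A_s=-\mathrm{div}(c_sD\,\cdot)$, where $c$ is the second-order part of $\cc$. The commutators with $\omega D^\iota$ are controlled by $\|Z\|_{H^1}$, so \eqref{UC} yields
\begin{equation}\label{Zineq}
\|\partial_sZ_s-\mathsf A_sZ_s\|_{L^2}\le C\|Z_s\|_{H^1}+C\int_0^s\|Z_r\|_{L^2}\,dr.
\end{equation}

\emph{Step II. Carleman estimate.} We follow \cite{LM60}. Let $S\le T$ be small. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,S/2]$ and to $0$ near $S$. For $\lambda\ge1$ set
\[
Y=e^{\lambda(S-s)^2/2}\chi Z,\qquad\mathsf B=\mathsf A-\lambda(S-s),\qquad I=\int_0^S\big(\|\mathsf BY\|_{L^2}^2+\lambda\|Y\|_{L^2}^2\big)ds.
\]
From $(\mathsf AY,Y)\le\|\mathsf BY\|_{L^2}\|Y\|_{L^2}+\lambda S\|Y\|_{L^2}^2$ we get
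\begin{equation}\label{H1}
\int_0^S\|Y\|_{H^1}^2\,ds\le C(\lambda^{-1/2}+S)\,I.
\end{equation}
Since $Y$ vanishes at $0$ and at $S$, an integration by parts in time gives
\[
\int_0^S\|\partial_sY-\mathsf BY\|_{L^2}^2\,ds\ge\int_0^S\Big[\|\mathsf BY\|_{L^2}^2+\big((\partial_s\mathsf B)Y,Y\big)\Big]ds\ge I-C\int_0^S\|Y\|_{H^1}^2\,ds.
\]
On the other hand, the weight $e^{\lambda(S-s)^2/2}\chi$ is nonincreasing, so it can be moved inside the memory term of \eqref{Zineq}. The left-hand side is therefore at most $C\int_0^S\|Y\|^2_{H^1}ds+C_Se^{\lambda S^2/4}$, where the last term comes from $\chi'$.

By \eqref{H1}, for $S$ small and $\lambda$ large we get $I\le C_Se^{\lambda S^2/4}$. It follows that $\lambda\int_0^{S/2}\|Z\|_{L^2}^2\,ds\le C_S$. Letting $\lambda\to\infty$ gives $z=0$ on $[0,S/2]$. The admissible size of $S$ depends only on the constants in \eqref{Zineq} and on $\cc$, so we conclude by iteration.
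\end{proof}

\end{document}
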